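\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}
\LinesNumbered
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\Cdet}{\mathcal C_{\mathrm{det}}}
\newcommand{\Crand}{\mathcal C_{\mathrm{rand}}}

\title{A Short Proof of the Optimal Query Bounds for Stationary Points of H\"older Smooth Functions in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Suzuki determined how many queries are needed to find an $\varepsilon$-stationary point of a univariate function with H\"older continuous higher derivatives, with or without randomness and with or without function values. We give a short, self-contained proof of all six of their bounds, with the same dependence on the accuracy, the initial gap and the smoothness constants. The main new observation is that their importance sampling is unnecessary: uniform sampling is optimal at every order of smoothness. With function values, three-point interval halving on a penalized objective suffices. One interpolation lemma serves all three upper bounds, and one formula gives all the hard instances.
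\end{abstract}

\section{Introduction}

A basic task in non-convex optimization is to find a point where the gradient has norm less than $\varepsilon$. For Lipschitz gradients this takes $\Theta(\varepsilon^{-2})$ queries in high dimension~\cite{CDHS20}, and fewer when the dimension is small~\cite{BM20,HZ23,ZSS26}. On the real line, Chewi, Bubeck and Salim~\cite{CBS23} showed that derivative queries cost $\Theta(\varepsilon^{-2})$ without randomness and $\Theta(\varepsilon^{-1})$ with it, and that function values lower the cost to $\Theta(\log(1/\varepsilon))$.

Zhou and Suzuki~\cite{ZS26} extended this classification to functions with a $\beta$-H\"older $p$-th derivative, and to several such conditions at once. With $\nu=p+\beta$, the first rate becomes $\Theta(\varepsilon^{-\nu/(\nu-1)})$ and the other two are unchanged. Later papers treat neighbouring one-dimensional problems~\cite{Liu26,SB26}, but we know of no other proof of this result.

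The extension has to overcome a real difficulty. For $p\ge2$, a H\"older bound on $f^{(p)}$ does not bound $f''$, as the functions $\lambda x^2$ show. The analysis of uniform sampling in~\cite{CBS23} relies on such a bound. Zhou and Suzuki instead approximate $f'$ on the whole search interval and sample from a density built from the approximation. With function values, they estimate a derivative at every bisection step and maintain one of two certificates, a sign change or a secant inequality. Their lower bounds use three separately verified constructions. We therefore ask:
\begin{center}
\emph{Do uniform sampling and plain interval halving already attain\\ the optimal rates under higher-order smoothness?}
\end{center}

\paragraph{Our results.}
They do, and this leads to a short proof of the whole classification (Table~\ref{tab}). The rates are due to~\cite{ZS26}, and our five theorems carry the same numbers as theirs. The proof is simpler in four ways.

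\begin{table}[ht]
\centering
\caption{The six bounds and their proofs. The rates $R$ and $D$ are defined in~\eqref{eq:rates}. Under a single H\"older condition, $R\asymp\varepsilon^{-1}$ and $D\asymp\varepsilon^{-\nu/(\nu-1)}$.}
\label{tab}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lllll@{}}
\toprule
Algorithm & Oracle & Bound & Proof in \cite{ZS26} & Proof here\\
\midrule
Deterministic & $f'$ & $O(D)$, Thm.~\ref{thm:up} & interpolation, level crossing & interpolation\\
 & $f',\dots,f^{(p)}$ & $\Omega(D)$, Thm.~\ref{thm:det} & mollified indicator & staircase \eqref{eq:hard}\\
\midrule
Randomized & $f'$ & $O(R)$, Thm.~\ref{thm:up} & global model, importance sampling & uniform sampling\\
 & $f',\dots,f^{(p)}$ & $\Omega(R)$, Thm.~\ref{thm:rand} & glued polynomial step & staircase \eqref{eq:hard}\\
\midrule
Either & $f$ & $O(\log R)$, Thm.~\ref{thm:val} & slope estimates, two certificates & best of three points\\
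 & $f,\dots,f^{(p)}$ & $\Omega(\log R)$, Thm.~\ref{thm:full} & glued smooth step & staircase \eqref{eq:hard}\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Uniform sampling suffices.}
Put $F(x)=f(x)-f(0)+\varepsilon|x|/2$. On the search interval, $F$ climbs from $0$ to its maximum $M$. We have no upper bound on $M$, but the slope of $F$ is at most proportional to $M$. So $M$ cancels, and $F$ increases on a set whose measure is bounded below (Lemma~\ref{lem:measure}).

\item \textbf{Function values need only be compared.}
Local minimizers of the same $F$ are $\varepsilon$-stationary for $f$. We enclose one by repeatedly keeping the best of three points. The loop has one invariant, no case analysis and no derivative estimates.

\item \textbf{One final step for all algorithms.}
Each algorithm finds an interval containing a point with $|f'|\le\varepsilon/2$ and then interpolates there. Rolle's theorem bounds the error for both oracles at once (Lemma~\ref{lem:approx}).

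\item \textbf{One hard family and one rescaling.}
Every hard instance is a descending line plus a smooth staircase, so regularity is checked once and nothing is glued. Scaling to $\varepsilon=\Delta=1$ handles all H\"older conditions together.
\end{enumerate}

Several ingredients are borrowed. The hidden periodic step, the constant-slope adversary, and uniform sampling followed by bisection come from~\cite{CBS23}. The H\"older estimate for a step, the two counting arguments for randomized algorithms, and the use of an interpolant to produce the output follow~\cite{ZS26}. Our deterministic derivative algorithm is a minor variant of theirs. The penalty in $F$ is Ekeland's~\cite{Eke74}, and is closely related to the trapping invariants of~\cite{BM20,HZ23}. Three-point search is classical (cf.~\cite{Kie53}), and Liu~\cite{Liu26} compares values of a regularized objective in the weakly convex setting. The Rolle argument is textbook material, and the slope bound is an inequality of Landau--Kolmogorov type~\cite{Lan13}. We prove everything we use beyond elementary calculus.

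\section{Preliminaries}

\paragraph{Function classes and stationarity.}
We work in the setting of~\cite{ZS26}. Let $p\in\cI\subseteq\{1,\dots,p\}$ and $\Delta,\varepsilon>0$. Each $r\in\cI$ comes with $\beta_r\in(0,1]$, $L_r>0$ and $\nu_r:=r+\beta_r$. Write $[g]_\beta:=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\beta$. The class $\cF$ consists of all $f\in C^p(\mathbb R)$ with
\[
f(0)-\inf f\le\Delta,\qquad [f^{(r)}]_{\beta_r}\le L_r\quad(r\in\cI).
\]
The goal is an \emph{$\varepsilon$-stationary} point, meaning an $x$ with $|f'(x)|<\varepsilon$.

\paragraph{Oracle models.}
At a query point, $\cO^0$ reveals $f$, $\cO^1$ reveals $f'$, $\cO^{1:p}$ reveals $(f',\dots,f^{(p)})$, and $\cO^{0:p}$ reveals $(f,f',\dots,f^{(p)})$.

\paragraph{Algorithms and query complexity.}
Algorithms know the parameters, query adaptively, compute for free, and may output an unqueried point. Let $\Cdet(\cO)$ be the least query budget with which a deterministic algorithm succeeds on every $f\in\cF$. Define $\Crand(\cO)$ likewise, requiring success probability at least $1/2$ on each $f$ and imposing the budget on every run. We may assume that an algorithm with budget $N$ produces an output within $N$ queries on \emph{any} sequence of answers, by letting it output $0$ where it otherwise would not. The rates are
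\begin{equation}\label{eq:rates}
R:=\min_{r\in\cI}L_r^{\frac1{\nu_r}}\Delta^{\frac{\nu_r-1}{\nu_r}}\varepsilon^{-1},
\qquad
D:=\min_{r\in\cI}L_r^{\frac1{\nu_r-1}}\Delta\,\varepsilon^{-\frac{\nu_r}{\nu_r-1}}.
\end{equation}
In this notation the accuracy hypotheses of~\cite{ZS26} read $R\ge1/c$ or $R\ge1$. The next lemma is proved in Appendix~\ref{app:normal}.

\begin{lemma}[\bf Normalization]\label{lem:normal}
Replacing $(\varepsilon,\Delta,L_r)$ by $(1,1,L_r\Delta^{\nu_r-1}\varepsilon^{-\nu_r})$ changes neither $R$, nor $D$, nor any of the complexities.
\end{lemma}

The theorems below hold for all parameters, but \emph{all constructions and proofs take $\varepsilon=\Delta=1$}. Thus we seek $|f'(x)|<1$, and
\[
R=\min_{r\in\cI}L_r^{1/\nu_r},\qquad D=\min_{r\in\cI}L_r^{1/(\nu_r-1)}.
\]
If $R\ge1$, then every $L_r\ge1$, and so $D\ge R$.

\section{Lower Bound for Randomized Algorithms Using Derivatives}
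\label{sec:rand}

We begin with the bound $\Omega(\varepsilon^{-1})$. The construction introduced here also gives the other two lower bounds.

\begin{theorem}[\bf Randomized lower bound, derivatives only]\label{thm:rand}
There is $c>0$, depending only on $p$, such that $\Crand(\cO^{1:p})\ge cR$ whenever $R\ge1/c$.
\end{theorem}

\subsection{Hard Family}

Fix a $C^\infty$ function $\Phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $K:=2\max_{1\le q\le p+1}\|\Phi^{(q)}\|_\infty\ge2$. Given an integer $n\ge1$, divide $[0,\infty)$ into the cells $E_k:=[k/n,(k+1)/n)$, $k\in\mathbb N_0$. For a height $\eta>0$ and a set $S\subseteq\mathbb N_0$, define
\begin{equation}\label{eq:hard}
f_{\eta,S}(x):=-x+\eta\sum_{k\in S}\Phi(nx-k).
\end{equation}
This is the line $-x$ with a step of height $\eta$ added in each cell indexed by $S$.

\subsection{Properties and Proof}

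The following properties are checked in Appendix~\ref{app:hard}.

\begin{lemma}[\bf Properties of the staircase]\label{lem:hard}
Let $f=f_{\eta,S}$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Regularity.} $f\in C^\infty(\mathbb R)$, and $[f^{(r)}]_{\beta_r}\le K\eta n^{\nu_r}$ for $r\in\cI$.
\item \textbf{Derivatives.} Outside $\bigcup_{k\in S}E_k$, the oracle $\cO^{1:p}$ answers $v:=(-1,0,\dots,0)$. In particular, no point there is $1$-stationary.
\item \textbf{Values.} $f(x)=-x$ for $x\le0$. For $x\in E_k$ we have $f(x)\ge-x+\eta\,|S\cap[0,k)|$, with equality if $k\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $R\ge4K$ and $n:=\lfloor R/K\rfloor$, so that $n\ge4$ and $n\ge R/(2K)$. For $0\le j<n$, put
\begin{equation}\label{eq:fj}
f_j:=f_{1,\,j+n\mathbb N_0},\qquad H_j:=\bigcup_{k\in j+n\mathbb N_0}E_k .
\end{equation}
We have $Kn^{\nu_r}\le(Kn)^{\nu_r}\le L_r$. Each interval $[i,i+1)$, $i\in\mathbb N_0$, contains one step, so $f_j(x)\ge-x+\lfloor x\rfloor\ge-1$ for $x\ge0$. By Lemma~\ref{lem:hard}, $f_j\in\cF$.

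Take an algorithm with budget $N$, fix its seed, and answer $v$ to every query. The queries and the output meet at most $N+1$ of the disjoint sets $H_j$. For every other $j$, this is the true run on $f_j$, and it fails. Averaging over the seed, the $n$ success probabilities sum to at most $N+1$. Hence $N\ge n/2-1\ge n/4\ge R/(8K)$, and $c=1/(8K)$ works.
\end{proof}

\section{Lower Bound for Deterministic Algorithms Using Derivatives}

Against a deterministic algorithm, the steps can be placed after the queries are known.

\begin{theorem}[\bf Deterministic lower bound, derivatives only]\label{thm:det}
There is $c>0$, depending only on $p$ and $(\beta_r)_{r\in\cI}$, such that $\Cdet(\cO^{1:p})\ge cD$ whenever $R\ge1/c$.
\end{theorem}

We use~\eqref{eq:hard} with $\eta=1/n$. A step then exactly cancels the descent across its cell, so the function loses height only across cells without a step.

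\begin{proof}
Put $K_1:=\max_{r\in\cI}K^{1/(\nu_r-1)}$, $c:=1/(4K_1)$ and $n:=\lfloor D/K_1\rfloor$. Since $D\ge R\ge4K_1$, we have $n\ge4$ and $n\ge D/(2K_1)$.

Take an algorithm with budget $N\le n-2$ and answer $v$ to every query. Let $S$ index the cells containing neither a query nor the output, and let $f:=f_{1/n,S}$. As $S$ omits at most $n-1$ indices, Lemma~\ref{lem:hard} gives
\[
f(x)\ge-\frac{k+1}{n}+\frac{k-(n-1)}{n}=-1\quad(x\in E_k),
\qquad
[f^{(r)}]_{\beta_r}\le Kn^{\nu_r-1}\le(K_1n)^{\nu_r-1}\le L_r .
\]
So $f\in\cF$. The simulated run is the true run on $f$, and $f'=-1$ at its output. A correct algorithm therefore needs $N\ge n-1\ge n/2\ge cD$.
\end{proof}

\section{Upper Bounds for Algorithms Using Derivatives}
\label{sec:up}

Both lower bounds are attained with queries to $f'$ alone.

\begin{theorem}[\bf Upper bounds, derivatives only]\label{thm:up}
There is $C$, depending only on $\cI$ and $(\beta_r)_{r\in\cI}$, such that whenever $R\ge1$,
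\[
\Cdet(\cO^1)\le CD,\qquad \Crand(\cO^1)\le CR .
\]
\end{theorem}

Each algorithm uses a single H\"older condition. Fix $r\in\cI$, write $L,\beta,\nu$ for $L_r,\beta_r,\nu_r$, and assume $L\ge1$.

\paragraph{Traps.}
Call a compact interval a \emph{trap} if it contains a point with $|f'|\le1/2$. The gap bound gives
\begin{equation}\label{eq:F}
F(x):=f(x)-f(0)+\tfrac12|x|\ \ge\ \tfrac12|x|-1,\qquad F(0)=0 .
\end{equation}
For $t>0$,
\begin{equation}\label{eq:trap}
F(x)\le\min\{F(x-t),F(x+t)\}\quad\Longrightarrow\quad[x-t,x+t]\text{ is a trap.}
\end{equation}
Indeed, $F$ then attains its minimum over this interval at an interior point $z$. Thus $f(y)-f(z)\ge-\frac12|y-z|$ for $y$ on either side of $z$, and so $|f'(z)|\le\frac12$. In particular, $[-2,2]$ is a trap.

\paragraph{Algorithm.}
Interpolation turns a trap into a stationary point. The two lemmas of this section are proved in Appendix~\ref{app:up}.

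\begin{lemma}[\bf Interpolation]\label{lem:approx}
Let $J$ be a compact interval, and let $g\in C^r(J)$ satisfy $[g^{(r)}]_\beta\le L$ on $J$. Let $P$ be either the Lagrange interpolant of $g'$ at $r$ distinct points of $J$, or the derivative of the Lagrange interpolant of $g$ at $r+1$ distinct points of $J$. Then $|g'-P|\le L|J|^{\nu-1}$ on $J$.
\end{lemma}

Set $h:=(5L)^{-1/(\nu-1)}\le1$. The routine $\textsc{Finish}(J)$ cuts $J$ into $\lceil|J|/h\rceil$ equal closed pieces, forms $P$ for $g=f$ on each, and returns a point where $|P|$ is smallest over all pieces. It costs at most $r+1$ queries per piece, to either $\cO^0$ or $\cO^1$. On each piece $|f'-P|\le\frac15$. So if $J$ is a trap, the smallest value of $|P|$ is at most $\frac12+\frac15$, and the output satisfies $|f'|\le\frac12+\frac25<1$.

The deterministic algorithm is $\textsc{Finish}([-2,2])$. The randomized algorithm first looks for a short trap, using the following lemma.

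\begin{lemma}[\bf Uniform sampling]\label{lem:measure}
There is $\Gamma\ge1$, depending only on $r$, such that for every $f\in\cF$ the set $G:=\{x\in[0,4]:f'(x)>-\frac12\}$ has measure at least $1/(\Gamma L^{1/\nu})$.
\end{lemma}

\begin{algorithm2e}[ht]
\caption{\textsc{UniformSearch}}\label{alg:rand}
\DontPrintSemicolon
\KwIn{the oracle $\cO^1$ of a function with $f'(0)\le-1$.}
Query $f'$ at $N:=\lceil4\Gamma L^{1/\nu}\rceil$ independent uniform points of $[0,4]$.\;
If none lies in $G$, return $0$. Otherwise let $b$ be the first that does, and set $a:=0$.\;
Bisect $[a,b]$, keeping $f'(a)\le-\frac12<f'(b)$, until $b-a\le h$.\;
\Return $\textsc{Finish}([a,b])$.\;
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Since $[-2,2]$ is a trap, $\textsc{Finish}([-2,2])$ succeeds. It makes at most $(r+1)\lceil4/h\rceil=O_{r,\beta}(L^{1/(\nu-1)})$ queries. Choosing $r$ to attain the minimum in $D$ gives the first bound.

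For the second, query $f'(0)$ and return $0$ if $|f'(0)|<1$. Otherwise we may assume $f'(0)\le-1$, since $\cF$ is invariant under $x\mapsto-x$. Run Algorithm~\ref{alg:rand}. By Lemma~\ref{lem:measure}, all samples miss $G$ with probability $(1-|G|/4)^N\le e^{-1}<\frac12$. If one hits $G$, then $f'$ takes the value $-\frac12$ in the final interval, so this interval is a trap and the output is correct. Every run makes at most
\[
1+N+\lceil\log_2(4/h)\rceil+(r+1)=O_{r,\beta}(L^{1/\nu})
\]
queries. Choose $r$ to attain the minimum in $R$.
\end{proof}

\section{Lower Bound for Randomized Algorithms Using Full Information}

The functions~\eqref{eq:fj} remain logarithmically hard when their values are revealed.

\begin{theorem}[\bf Randomized lower bound, full information]\label{thm:full}
There is $c\in(0,1)$, depending only on $p$, such that $\Crand(\cO^{0:p})\ge c\log R$ whenever $R\ge1/c$.
\end{theorem}

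\begin{proof}
Put $c:=1/(16K^2)$, and take $n$ and $f_0,\dots,f_{n-1}\in\cF$ as in~\eqref{eq:fj}. A query $x<0$ has the same answer for all $j$. Otherwise $x\in E_{in+s}$ with $i\in\mathbb N_0$ and $0\le s<n$. By Lemma~\ref{lem:hard}, the answer is $(-x+i+1,v)$ for all $j<s$ and $(-x+i,v)$ for all $j>s$. Counting $j=s$, each query has at most three possible answers.

With its seed fixed, an algorithm with budget $N$ thus has at most $3^N$ different outputs on this family. Each is correct for at most one $j$, because the sets $H_j$ are disjoint. Averaging over the seed gives $3^N\ge n/2\ge R/(4K)\ge\sqrt R$. Hence $N\ge\log R/(2\log3)\ge c\log R$.
\end{proof}

\section{Upper Bound for Deterministic Algorithms Using Function Values}

It remains to match the logarithmic bound without derivatives or randomness.

\begin{theorem}[\bf Upper bound, function values only]\label{thm:val}
There is $C$, depending only on $\cI$ and $(\beta_r)_{r\in\cI}$, such that $\Cdet(\cO^0)\le C(1+\log\max\{R,1\})$ for every $\varepsilon>0$.
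\end{theorem}

\paragraph{Algorithm.}
Let $r$ attain the minimum in $R$, and put $L:=\max\{L_r,1\}=\max\{R,1\}^{\nu}$. With $F$, $h$ and \textsc{Finish} as in Section~\ref{sec:up}, run Algorithm~\ref{alg:val}.

\begin{algorithm2e}[ht]
\caption{\textsc{BestOfThree}}\label{alg:val}
\DontPrintSemicolon
\KwIn{the oracle $\cO^0$.}
Query $f(0)$, and set $x:=0$ and $t:=2$.\;
\While{$2t>h$}{
Halve $t$, then replace $x$ by a minimizer of $F$ over $\{x-t,\,x,\,x+t\}$.\;
}
\Return $\textsc{Finish}([x-t,x+t])$.\;
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
The loop maintains $F(x)\le\min\{F(x-t),F(x+t)\}$. This holds initially by~\eqref{eq:F}. If it holds for $(x,t)$, then the next point $x'$ minimizes $F$ over all five points $x$, $x\pm t/2$, $x\pm t$. These include $x'\pm t/2$, so it holds for $(x',t/2)$. By~\eqref{eq:trap}, the final interval is a trap, and the output is correct. The number of queries is at most
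\[
1+2\lceil\log_2(4/h)\rceil+(r+1)=O_{r,\beta}(1+\log L).\qedhere
\]
\end{proof}

\section{Conclusion}

A richer oracle or access to randomness can only lower the complexity. The five theorems therefore give the full classification of Zhou and Suzuki for large $R$. With derivatives only, the complexity is $\Theta(D)$ for deterministic algorithms and $\Theta(R)$ for randomized ones. With function values it is $\Theta(\log R)$. As in~\cite{ZS26}, the lower bounds pass to every dimension through $x\mapsto f(x_1)$.

In our algorithms, higher-order smoothness affects only the numbers of samples and halvings and the final interpolation. The arguments use the order of the real line, and do not address the two-dimensional randomized problem posed in~\cite{ZS26}.

\section*{AI Disclosure}

This paper, including its proofs, was written by an AI system.

\appendix

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

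\begin{proof}
Let $g(x):=f(\Delta x/\varepsilon)/\Delta$. This divides the gap by $\Delta$, and
\[
g'(x)=\varepsilon^{-1}f'(\Delta x/\varepsilon),\qquad
[g^{(r)}]_{\beta_r}=\Delta^{\nu_r-1}\varepsilon^{-\nu_r}[f^{(r)}]_{\beta_r}.
\]
So $f\mapsto g$ is a bijection between the two classes, and $\varepsilon$-stationary points of $f$ correspond to $1$-stationary points of $g$. For each oracle, one query to either function simulates one query to the other. Substitution in~\eqref{eq:rates} shows that $R$ and $D$ are unchanged.
\end{proof}

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\begin{proof}
For $x\le0$, every term of the sum in~\eqref{eq:hard} vanishes. On $E_k$, the terms of index below $k$ equal $1$, those of index above $k$ vanish, and the term of index $k$, if present, is nonnegative. This proves Property~3. It also shows that the sum is locally finite, so $f$ is smooth.

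Let $u(x):=f(x)+x$. For $q\ge1$, the $q$-th derivative of the $k$-th term vanishes outside $E_k$. This proves Property~2. Since the cells are disjoint, it also gives $\|u^{(q)}\|_\infty\le\frac12K\eta n^q$ for $1\le q\le p+1$. The difference $f^{(r)}-u^{(r)}$ is constant, so the cases $q=r$ and $q=r+1$ yield
\[
|f^{(r)}(x)-f^{(r)}(y)|\le K\eta n^r\min\{1,n|x-y|\}\le K\eta n^{\nu_r}|x-y|^{\beta_r}.\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:up}}\label{app:up}

\subsection{Proof of Lemma~\ref{lem:approx}}

\begin{proof}
The error $e:=g'-P$ has $r$ distinct zeros in $J$, by construction in the first case and by Rolle's theorem in the second. By Rolle's theorem again, each of $e,e',\dots,e^{(r-1)}$ vanishes somewhere in $J$. Since $\deg P<r$, the function $e^{(r-1)}$ differs from $g^{(r)}$ by a constant. As it has a zero, $\|e^{(r-1)}\|_{\infty,J}\le L|J|^\beta$. Integrating from a zero gives $\|e^{(i)}\|_{\infty,J}\le|J|\,\|e^{(i+1)}\|_{\infty,J}$ for $0\le i<r-1$. Hence $\|e\|_{\infty,J}\le L|J|^{r-1+\beta}$.
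\end{proof}

\subsection{Proof of Lemma~\ref{lem:measure}}

\begin{proof}
On $[0,4]$, the function $F$ is $f$ plus an affine function. There $[F^{(r)}]_\beta\le L$ and $G=\{F'>0\}$. Let $M=F(x_*)$ be the maximum of $F$ on $[0,4]$. By~\eqref{eq:F}, $M\ge F(4)\ge1$ and $F\ge-1$, so $|F|\le M$ on $[0,4]$.

Let $\lambda_0,\dots,\lambda_r$ be the Lagrange basis for the nodes $0,\frac1r,\dots,1$. Put $\Gamma:=1+\sum_i\|\lambda_i'\|_{\infty,[0,1]}$ and $\ell:=L^{-1/\nu}\le1$, so that $L\ell^{\nu-1}=1/\ell\le M/\ell$. Each $x\in[0,4]$ lies in some interval $[a,a+\ell]\subseteq[0,4]$, on which Lemma~\ref{lem:approx} gives
\[
F'(x)\le\frac1\ell\sum_{i=0}^rF\Big(a+\frac{i\ell}r\Big)\,\lambda_i'\Big(\frac{x-a}\ell\Big)+L\ell^{\nu-1}\le\frac{\Gamma M}{\ell}.
\]
Therefore
\[
M=\int_0^{x_*}F'\le\int_GF'\le|G|\,\frac{\Gamma M}{\ell}.
\]
Dividing by $M$ gives $|G|\ge\ell/\Gamma$.
\end{proof}

\end{document}
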